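# The Sampling Cost of Best-of-$N$ Alignment with Shared Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a memoryless language model and a linear reward on sequences of length $m$, and let $\phi^m$ be the optimal aligned model at KL budget $m\delta$. Yang et al. (2024) proved that the best of $N=e^{m\delta}$ samples is within KL divergence $o(m)$ of $\phi^m$. We determine how far the accuracy and the cost in this result can be improved. We let the $N$ candidates share prefixes along any tree, be generated only when needed, and be selected by any adaptive rule. If $W$ tokens are sampled per output token, then the least possible divergence from $\phi^m$ is
$$
-(1+o(1))\,\log\Phi\!\left(-\frac{4\kappa^2\sqrt{Vm}}{\log^2W}\right)
$$
as $m$ and $W$ grow at any relative rate. Here $\Phi$ is the normal distribution function, $V$ is the per-token variance of the log-likelihood ratio under $\phi$, and $\kappa$ is the quantization constant of Brownian motion in the supremum norm. Bounded divergence therefore costs $\exp(\Theta(m^{1/4}))$ tokens. Below this threshold, the best divergence per token is asymptotic to $8\kappa^4V/\log^4W$. The optimum is attained by branching on a random schedule. Methods with a fixed schedule, such as beam search, need $\exp(\Omega(\sqrt m))$ tokens for bounded divergence.

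## 1 Introduction

Alignment seeks to raise the reward of a language model without moving far from the reference model. KL-constrained reinforcement learning (RL) imposes this requirement explicitly. Best-of-$N$ meets it automatically, since selecting one of $N$ reference samples costs at most $\log N$ in KL divergence (Beirami et al., 2024). Yang et al. (2024, Theorem 2) showed that the two methods agree asymptotically. For a memoryless model, a linear reward and $N=e^{m\delta}$, best-of-$N$ is within divergence $o(m)$ of the RL solution with budget $m\delta$.

Balasundaram and Rameshwar (2026) extended this theorem to Markov models, with the same error and the same exponential cost. Mroueh (2024) and Mayrink Verdun et al. (2025) gave finite-$N$ bounds for hard and soft selection. Their constants grow exponentially with the range of the reward, and hence with $m$.

The $\log N$ guarantee does not require independent candidates. They may share prefixes, and most of them need never be generated. Blockwise best-of-$N$ (Mudgal et al., 2024) and beam search both exploit this. Indeed, applying the theorem of Yang et al. block by block gives error $o(m)$ at any cost per token that tends to infinity. This leaves open the best accuracy available at a given cost.

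Search in a random tree has mostly been studied as an optimization problem. On a binary tree, beam search of width $W$ loses order $1/\log^2W$ in reward per step (Brunet and Derrida, 1997; Bérard and Gouéré, 2010). Following Aldous (1992), Pemantle (2009) proved a corresponding lower bound for all search algorithms with Bernoulli rewards. Ho and Maillard (2022) studied sampling from the Gibbs measure on the leaves of a given regular tree, and He et al. (2026) bounded the regret of beam search under coverage conditions. We study the law of the returned sequence, and we optimize over the tree as well as the search. This leads to a different exponent and a different constant. Our contributions are as follows.

- We prove a lower bound for every way of selecting among $N$ prefix-sharing candidates. If the output resembles the RL solution and costs $W$ tokens per position, then at least $(4\kappa^2-o(1))Vm/\log^2W$ nats of the budget $\log N$ cannot be turned into reward.

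- We construct a method that loses asymptotically exactly this amount. It draws a coarse description of the reward path in advance and branches according to it.

- We deduce the exact asymptotic tradeoff between cost and divergence, including the threshold $\log W\asymp m^{1/4}$ for bounded divergence. We also find how much larger $N$ must be for the obstruction to disappear.

- We show that below the threshold every fixed branching schedule has divergence $\Omega(m/\log^2W)$, compared with the optimal $\Theta(m/\log^4W)$.

## 2 Problem Setup

We fix the prompt and omit it from the notation. We use the model of Yang et al. (2024).

**Assumption 1 (memoryless model and linear reward).** The reference model is $p^m$, and the reward of $y\in[K]^m$ is $\sum_i\log q(y_i)$. Here $p$ and $q$ are fixed distributions with full support on $[K]$, and $q$ is not uniform.

Fix $\alpha\in(0,\infty)$, and put $\phi\propto p\,q^\alpha$ and $\delta=D_{\rm KL}(\phi\|p)$. Then $\phi^m$ is the optimal aligned model at budget $m\delta$ (Yang et al., 2024, Lemma 4). Define
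$$
z=\log\frac{\phi}{p},\qquad V=\operatorname{Var}_\phi(z)>0,\qquad b=\max|z|,
$$
$$
Z_t(y)=\sum_{i\le t}z(y_i),\qquad S_t(y)=Z_t(y)-t\delta .
$$
We call $S$ the *reward path*. It equals $\alpha$ times the centered cumulative reward, and under $\phi^m$ it is a mean-zero random walk.

**Definition 1 (pool).** A *shape* is a finite rooted tree whose leaves all have depth $m$. It is *level-regular* if vertices of equal depth have equally many children. A *pool* is a shape with an independent token from $p$ at each vertex other than the root.

The path to each leaf spells a candidate with law $p^m$.

**Definition 2 (decoder).** A *decoder* first chooses a shape $T$, possibly at random. It then reveals tokens of the pool one at a time. The root counts as revealed, and any other vertex can be revealed only after its parent. Finally, it returns the sequence $Y$ spelled by a revealed leaf. Its decisions may depend on $p$, $q$, the shape, the tokens seen so far and private randomness.

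It is an *$(N,W)$-decoder* if $T$ always has at most $N$ leaves and the expected number of revealed tokens is at most $mW$.

Best-of-$N$ is an $(N,N)$-decoder whose shape consists of $N$ paths from the root. Blockwise best-of-$N$, beam search with sampled continuations, and backtracking search with a fixed branching factor are decoders on level-regular shapes. Note that $N$ counts all leaves, whether or not they are visited.

Writing $\pi$ for the law of $Y$, we study
$$
D^*_m(N,W)=\inf\big\{D_{\rm KL}(\pi\|\phi^m):\ \pi\text{ is the output law of an $(N,W)$-decoder}\big\}.
$$
Every decoder inherits the guarantee of best-of-$N$.

**Lemma 1 (KL budget of a pool).** For every shape $\tau$, leaf $v$ of $\tau$ and sequence $y$,
$$
\mathbb P(T=\tau,\ v\text{ is returned},\ Y=y)\le \mathbb P(T=\tau)\,p^m(y).\tag{1}
$$
Hence $\pi\le Np^m$ and $D_{\rm KL}(\pi\|p^m)\le\log N$.

*Proof.* The event requires that $v$ spell $y$. Sum over $v$ and $\tau$ for the second claim. ∎

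Logarithms are natural, and throughout
$$L=\log W.$$
We write $L^{-\omega(1)}$ for a quantity smaller than every fixed power of $1/L$, and $\operatorname{osc}f=\max f-\min f$. Distances between paths are in the supremum norm.

We use two standard facts repeatedly. First, the divergence from a product measure is at least the sum of the divergences of the marginals (*superadditivity*). Second, with $h$ the binary entropy, data processing gives, for every event $F$,
$$
D_{\rm KL}(P\|Q)\ge P(F)\log\frac1{Q(F)}-h(P(F)).\tag{2}
$$

## 3 Quantization of the Reward Path

Both of our bounds depend on how much information is needed to locate $S$ within a window of width $L$. Let $B$ be a standard Brownian motion on $[0,1]$.

**Lemma 2 (Brownian quantization; Dereich and Scheutzow, 2006).** There is a constant $\kappa\in(0,\infty)$ such that
$$
\lim_{\rho\to\infty}\ \sup_{|\mathcal C|\le e^\rho}\ \mathbb P\Big(\min_{f\in\mathcal C}\|B-f\|_\infty\le \frac{a}{\sqrt\rho}\Big)=
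\begin{cases}0,&a<\kappa,\\ 1,&a>\kappa,\end{cases}
$$
where $\mathcal C$ ranges over finite sets of càdlàg functions on $[0,1]$.

In the numbering of their arXiv version, Theorem 1.1 says that the optimal error is asymptotic to $\kappa/\sqrt\rho$ in every finite moment. The case $a>\kappa$ follows by Markov's inequality, and the case $a<\kappa$ follows by their Lemma 5.3. The bounds they record place $\kappa$ between $1.11$ and $3.15$.

We need two consequences for the reward path. Both are proved in Appendix A.

**Lemma 3 (information needed to follow the reward path).** For every $\lambda\in(0,4\kappa^2)$ there are $\epsilon,c>0$ with the following property. Let $L\to\infty$ and $n=\lfloor cL^2\rfloor$. Let $(Y,U)$ be discrete random variables, where $Y\in[K]^n$ has a law at total variation distance $o(1)$ from $\phi^n$. Suppose that $U$ determines a path $f_U$ on $\{0,\dots,n\}$ with $f_U(0)=0$, and that
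$$
\mathbb P\big(\operatorname{osc}(S(Y)-f_U)\le(1+2\epsilon)L\big)\to1 .
$$
Then $\liminf I(Y;U)>\lambda Vc$.

**Definition 3 (cell).** Given $\epsilon$ and $L$, a set $A\subseteq[K]^{n'}$ is a *cell* if

- $\phi^{n'}(A)\ge\exp(-L^{2/3})$;
- $Z_{n'}$ is constant on $A$;
- $|Z_t(y)-Z_t(y')|\le(1-\epsilon)L$ for all $y,y'\in A$ and $t\le n'$.

**Lemma 4 (covering by large cells).** Fix $\epsilon\in(0,1/4)$, let $L\to\infty$, and put
$$
n=\lceil L^{5/2}\rceil,\qquad \rho=\frac{4\kappa^2Vn}{(1-4\epsilon)^2L^2}.
$$
For every $n'\le n$ there are disjoint cells in $[K]^{n'}$, each of $\phi^{n'}$-probability at least $e^{-(1+o(1))\rho}$, whose union has probability $1-L^{-\omega(1)}$. The estimates are uniform in $n'$.

## 4 Main Results

We first show that the branching of any good decoder must follow the reward path of its output. We then build a decoder that does this as cheaply as possible.

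### 4.1 Lower Bound for All Decoders

Let $o$ be the root and let $\nu(v)$ be the number of leaves in the subtree of $v$. For a vertex $v$ of depth $t$ that spells the prefix $y_v$, define
$$
\ell(v)=\log\frac{\nu(o)}{\nu(v)},\qquad X(v)=Z_t(y_v)-\ell(v).
$$
Let $v_0,\dots,v_m$ be the path to the returned leaf, and put $\ell_t=\ell(v_t)$ and $X_t=X(v_t)$. We call $(\ell_t)$ the *schedule*. It depends only on the shape and the returned leaf. Note that
$$
X_m\ge Z_m(Y)-\log N.\tag{3}
$$

Given $n\le m$, put $k=\lfloor m/n\rfloor$. Call block $j\in[k]$ *loose* if the oscillation of $X_t$ over $(j-1)n\le t\le jn$ exceeds $(1+2\epsilon)L$. To count loose blocks, we adapt Pemantle's (2009) idea of counting inspected vertices with atypical subtrees.

**Lemma 5 (the schedule follows the reward).** For every $(N,W)$-decoder and $\epsilon>0$, the number of loose blocks is at most $R-X_m/(\epsilon L)$, where $R\ge0$ is a random variable with
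$$
\mathbb ER\le4me^{-\epsilon L}+\frac1{\epsilon L}.
$$

*Proof.* Let $\Gamma(v)\ge0$ be the maximum of $X(u)-X(v)$ over the subtree of $v$, including $v$. Condition on the shape. The sum of $e^{X(u)-X(v)}$ over the vertices $u$ that lie $s$ levels below $v$ is a martingale in $s$ with mean one. This holds because $\mathbb E_pe^z=1$ and $\nu$ adds over children. Doob's inequality gives $\mathbb P(\Gamma(v)>x)\le e^{-x}$.

The variable $\Gamma(v)$ depends only on tokens strictly below $v$. None of these can be seen before $v$ is revealed, so $\Gamma(v)$ is independent of the event that $v$ is revealed. Let $R_0$ count the revealed vertices with $\Gamma(v)>(1+\epsilon)L$. Summing over vertices and averaging over the shape,
$$
\mathbb ER_0\le(1+mW)e^{-(1+\epsilon)L}\le2me^{-\epsilon L}.
$$

Put $H_t=\max_{s\ge t}X_s$. This sequence is nonincreasing, with $H_0\le\Gamma(o)$ and $H_m=X_m$. It also satisfies $0\le H_t-X_t\le\Gamma(v_t)$. In a loose block, therefore, either some $\Gamma(v_t)$ exceeds $(1+\epsilon)L$, or $H$ drops by more than $\epsilon L$.

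There are at most $2R_0$ blocks of the first kind and at most $(\Gamma(o)-X_m)/(\epsilon L)$ of the second. Take $R=2R_0+\Gamma(o)/(\epsilon L)$ and use $\mathbb E\Gamma(o)\le1$. ∎

The position of the returned leaf thus carries information about the returned sequence. The next lemma charges this information to the budget $\log N$.

**Lemma 6 (reward shortfall).** Let $L\to\infty$ and $m/L^2\to\infty$. Consider $(N,W)$-decoders with $D_{\rm KL}(\pi\|\phi^m)=o(m/L^2)$. For every $\lambda\in(0,4\kappa^2)$,
$$
\pi\big(Z_m\le\log N-\lambda Vm/L^2\big)\to1 .
$$

*Proof.* Let $E=\{X_m>-\lambda Vm/L^2\}$. By (3), it suffices to show that $\mathbb P(E)\to0$. Suppose instead that $\mathbb P(E)\ge\eta>0$ along a subsequence, and let $P'=\mathbb P(\cdot\mid E)$.

Take $\epsilon$, $c$ and $n$ from Lemma 3, so that $k\to\infty$ and $m/(kL^2)\to c$. Let $Y^{(j)}$ be the $j$th block of $n$ tokens, let $J$ be an independent uniform element of $[k]$, and put $U=(T,v_m)$. We show that, under $P'$, the pair $(Y^{(J)},(U,J))$ contradicts Lemma 3.

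*The law of the block.* Conditioning on the indicator of $E$ raises the average divergence by $I(Y;\mathbf 1_E)\le\log2$. Hence
$$
D_{\rm KL}(P'_Y\|\phi^m)\le\frac{D_{\rm KL}(\pi\|\phi^m)+\log2}{\eta}=o(k).
$$
By superadditivity, convexity and Pinsker's inequality, the law of $Y^{(J)}$ is at total variation distance $o(1)$ from $\phi^n$.

*Following the path.* The pair $(U,J)$ determines
$$f(t)=\ell_{(J-1)n+t}-\ell_{(J-1)n}-t\delta,$$
and $S_t(Y^{(J)})-f(t)=X_{(J-1)n+t}-X_{(J-1)n}$. By Lemma 5,
$$
P'(J\text{ is loose})\le\frac1k\Big(\frac{\mathbb ER}{\eta}+\frac{\lambda Vm}{\epsilon L^3}\Big)\to0 .
$$

*The information.* Let $Q$ be the joint law of the shape $T$ and a uniformly chosen leaf of it. The right side of (1) equals $Q(\tau,v)\phi^m(y)e^{-X_m}$. Thus
$$
P'_{U,Y}\le\eta^{-1}e^{\lambda Vm/L^2}\,Q\times\phi^m .
$$
The chain rule and superadditivity give, with expectations under $P'$,
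$$
\begin{aligned}
\frac{\lambda Vm}{L^2}+\log\frac1\eta
&\ge \mathbb E\,D_{\rm KL}(P'_{Y|U}\|\phi^m)\\
&\ge\sum_{j\le k}\mathbb E\,D_{\rm KL}(P'_{Y^{(j)}|U}\|\phi^n)\ \ge\ k\,I(Y^{(J)};U,J).
\end{aligned}
$$
So $\limsup I(Y^{(J)};U,J)\le\lambda Vc$, which contradicts Lemma 3. ∎

A fixed schedule cannot follow a typical reward path, and this forces a larger divergence.

**Proposition 1 (fixed schedules).** Let $L\to\infty$ and $m/L^2\to\infty$. Every sequence of $(e^{m\delta},W)$-decoders with nonrandom level-regular shapes has $D_{\rm KL}(\pi\|\phi^m)=\Omega(m/L^2)$.

*Proof.* Suppose the divergence is $o(m/L^2)$ along a subsequence. Take $\epsilon=1/2$ and $n=\lfloor cL^2\rfloor$. By the central limit theorem, we can fix $c$ so that, for large $L$, the variable $Z_n$ falls in any given interval of length $4L$ with $\phi^n$-probability at most $1/2$.

The schedule is deterministic. By superadditivity and Pinsker's inequality, the blocks of $Y$ have laws at average total variation distance $o(1)$ from $\phi^n$. The expected number of loose blocks is therefore at least $(1/2-o(1))k$.

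The same two inequalities, applied to single tokens, give
$$
-\mathbb EX_m\le-\mathbb ES_m(Y)\le b\sqrt{2m\,D_{\rm KL}(\pi\|\phi^m)}=o(m/L).
$$
By Lemma 5, the expected number of loose blocks is $o(k)$, a contradiction. ∎

### 4.2 Decoding with a Random Schedule

Let $m\le L^5$. Cut the positions into $k=\lceil m/n\rceil$ blocks of length $n=\lceil L^{5/2}\rceil$, of which the last may be shorter. A *product cell* is a set $A=A_1\times\dots\times A_k$ with one cell for each block. Write $Z(A)$ for the common value of $Z_m$ on $A$.

Our decoder draws a product cell and then builds a shape suited to it. Sriramu and Wagner (2024) similarly condition on a quantized log-likelihood ratio in channel simulation. Here we quantize its whole path.

**Lemma 7 (sampling within a product cell).** Fix $\epsilon\in(0,1/4)$ and let $L$ be large. For every product cell $A$ there is a $\big(We^{Z(A)}/\phi^m(A),\,W\big)$-decoder whose output law is within total variation distance $e^{-\sqrt L}$ of $\phi^m(\cdot\mid A)$.

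*Proof sketch.* We choose the level sizes so that the importance weights of typical prefixes are small but larger than $1/W$. Discarding lighter prefixes bounds the cost. Since typical weights are small, selecting a leaf in proportion to its weight is almost unbiased. The full proof is in Appendix B.

**Lemma 8 (the shortfall is attainable).** Fix $\lambda>4\kappa^2$. Let $L\to\infty$ and $L^{7/2}\le m\le L^5$, and put
$$F=\{Z_m\le\log N-\lambda Vm/L^2\}.$$
If $\phi^m(F)\ge L^{-O(1)}$, then
$$
D^*_m(N,W)\le-\log\phi^m(F)+L^{-\omega(1)}.
$$

*Proof.* Choose $\epsilon$ with $4\kappa^2/(1-4\epsilon)^2<\lambda$, and form product cells from the cells of Lemma 4. Since $m/L^3\to\infty$, each of them satisfies
$$
L+\log\frac1{\phi^m(A)}\le L+(1+o(1))k\rho\le\frac{\lambda Vm}{L^2}.
$$
For $A\subseteq F$, the decoder of Lemma 7 therefore has at most $N$ leaves.

Let $F'$ be the union of the product cells contained in $F$. Since $Z_m$ is constant on each product cell, $\phi^m(F\setminus F')\le L^{-\omega(1)}$. Draw $A\subseteq F'$ with probability $\phi^m(A)/\phi^m(F')$ and run its decoder. The output law is within total variation distance $\tau=e^{-\sqrt L}$ of $\phi^m(\cdot\mid F')$, whose divergence from $\phi^m$ is $-\log\phi^m(F')$.

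Such a perturbation changes the cross entropy to $\phi^m$ by $O(m\tau)$. By coupling and Fano's inequality, it changes the entropy by at most $\tau m\log K+h(\tau)$. Both changes are $L^{-\omega(1)}$. ∎

### 4.3 The Optimal Tradeoff

Put $\Psi(x)=-\log\Phi(-x)$. Then $\Psi(0)=\log2$, and $\Psi(x)\sim x^2/2$ as $x\to\infty$. We can now state the main theorem. The case $\theta=0$ is the number of candidates used by Yang et al.

**Theorem 1.** Under Assumption 1, fix $\theta\ge0$, let $m,W\to\infty$, and put $N=\exp(m\delta+\theta Vm/\log^2W)$.

(a) If $\theta<4\kappa^2$, then, at any relative rate of growth of $m$ and $W$,
$$
D^*_m(N,W)=(1+o(1))\,\Psi\!\left(\frac{(4\kappa^2-\theta)\sqrt{Vm}}{\log^2W}\right).
$$

(b) If $\theta>4\kappa^2$ and $m\ge\log^5W$, then $D^*_m(N,W)\le m(\log W)^{-\omega(1)}$.

*Proof.* Decoders for consecutive segments of the output can be concatenated. Attach a copy of each shape to every leaf of the preceding one, and run each decoder below the leaf just returned. Leaf counts multiply and costs add. The outputs are independent, so divergences add. Since $\log N$ is linear in $m$ for fixed $W$, we may treat segments separately.

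Put $x=\sqrt{Vm}/L^2$. By passing to subsequences, assume $x\to x_0\in[0,\infty]$. For $\lambda>\theta$, let
$$
F_\lambda=\{Z_m\le\log N-\lambda Vm/L^2\}=\{S_m\le-(\lambda-\theta)x\sqrt{Vm}\}.
$$
Then
$$
-\log\phi^m(F_\lambda)=(1+o(1))\,\Psi((\lambda-\theta)x).\tag{4}
$$
For $x_0<\infty$ this is the central limit theorem. For $x_0=\infty$ it is the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1), which applies because $x=o(\sqrt m)$.

*Upper bound in (a).* Suppose $x_0>0$, so that $m=\Omega(L^4)$, and fix $\lambda>4\kappa^2$. If $m\le2L^4\log L$, then (4) gives $\phi^m(F_\lambda)\ge L^{-O(1)}$. Lemma 8 then yields
$$D^*_m(N,W)\le(1+o(1))\Psi((\lambda-\theta)x).$$
For larger $m$, use segments with lengths $m_i\in[\frac12L^4\log L,\,2L^4\log L]$. Each contributes at most $(1+o(1))(\lambda-\theta)^2Vm_i/(2L^4)$, and summing gives the same bound. Now let $\lambda\downarrow4\kappa^2$.

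If $x_0=0$, reduce $N$ to $e^{m\delta}$ and reduce $W$ until $x$ equals a small constant $\eta$. The case just proved gives $\limsup D_m^*(N,W)\le\Psi(4\kappa^2\eta)$. Let $\eta\downarrow0$.

*Lower bound in (a).* Take decoders within $o(1)$ of the infimum. Suppose $x_0>0$. By the upper bound, their divergence is $O(1+m/L^4)=o(m/L^2)$. Lemma 6 gives $\pi(F_\lambda)\to1$ for every $\lambda\in(\theta,4\kappa^2)$. Apply (2) and (4), and let $\lambda\uparrow4\kappa^2$.

If $x_0=0$, let $F=\{Z_m\le\log N+\log m\}$. Lemma 1 gives $\pi\le Ne^{-Z_m}\phi^m$, so $\pi(F)\ge1-1/m$. The central limit theorem gives $\phi^m(F)\to1/2$. By (2), the divergence is at least $\log2-o(1)$.

*Part (b).* Fix $\lambda\in(4\kappa^2,\theta)$ and use segments with lengths in $[L^5/3,L^5]$. On each segment, Hoeffding's inequality shows that the event in Lemma 8 has probability $1-e^{-\Omega(L)}$. Each segment thus contributes $L^{-\omega(1)}$. ∎

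**Corollary 1 (cost of matching the RL solution).** Let $N=e^{m\delta}$ and $m,W\to\infty$.

1. If $\log W=o(m^{1/4})$, then $D_m^*(N,W)\sim8\kappa^4Vm/\log^4W$.
2. $D_m^*(N,W)$ is bounded if and only if $\log W=\Omega(m^{1/4})$.
3. We have $\liminf D_m^*(N,W)\ge\log2$, and $D_m^*(N,W)\to\log2$ if and only if $m^{-1/4}\log W\to\infty$.

The floor $\log2$ reflects the familiar $e^{\rm KL}$ sample threshold of importance sampling (Chatterjee and Diaconis, 2018). The corollary identifies the cost of reaching it. By Proposition 1, a fixed schedule needs $\log W=\Omega(\sqrt m)$ even for bounded divergence.

Theorem 1 also describes pools of size $e^{m(\delta+s)}$ with a small slack $s>0$. For long sequences, the transition between parts (a) and (b) occurs at $\log W\sim2\kappa\sqrt{V/s}$.

**Example 1 (ternary source).** Yang et al. consider $p=(\frac15,\frac3{10},\frac12)$, $q=(\frac23,\frac19,\frac29)$ and $\delta=0.11$. Here $\alpha\approx0.71$ and $V\approx0.23$. Best-of-$N$ has $\log W=0.11m$. With the same number of candidates and $\log W=2\kappa(Vm)^{1/4}<4.4\,m^{1/4}$, the optimal divergence of the whole sequence tends to $\Psi(1)\approx1.84$.

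## 5 Concluding Remarks

We determined the asymptotic cost of approximating the KL-constrained RL solution by selecting among $e^{m\delta}$ reference samples. A decoder must branch in step with the reward of its output, and this uses order $m/\log^2W$ nats of its budget. The resulting reward shortfall is a moderate deviation under the RL solution. Its cost in divergence is quadratic, which explains the fourth power of $\log W$.

The lower bound concerns pools whose shape is chosen before any token is seen. It does not apply to methods that add branches with no limit on the pool, or that sample directly from $\phi$. The matching decoder uses $p$ and $q$ explicitly, and our estimates require $\log W$ to be large. We leave open whether a decoder that only compares rewards can attain the same tradeoff, and whether the formula holds for Markov models with $V$ replaced by the asymptotic variance.

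## A Proofs of Properties of the Reward Path

**Proof of Lemma 3.** We use Shannon's random coding argument to turn small mutual information into a small codebook. Choose $\epsilon\in(0,1/2)$ with $(1+2\epsilon)^5\lambda<4\kappa^2$. Let $c$ be large in terms of $\epsilon$, $\lambda$ and $V$, and put $\rho=\lambda Vc$. Suppose that $I(Y;U)\le\rho+o(1)$ along a subsequence.

Say that $u$ *follows* $y$ if $\operatorname{osc}(S(y)-f_u)\le(1+2\epsilon)L$. Let $\beta(y)$ be the probability that an independent copy of $U$ follows $y$. Apply (2) to $P_{U|Y=y}$ and $P_U$, and average over $y$. For large $L$ this gives
$$
\mathbb E\Big[\mathbf 1\{U\text{ follows }Y\}\log\frac1{\beta(Y)}\Big]\le I(Y;U)+\log2\le\rho+1 .
$$
Since $c$ is large, Markov's inequality gives
$$
\mathbb P\big(U\text{ follows }Y,\ \beta(Y)<e^{-(1+\epsilon)\rho}\big)\le\frac{\rho+1}{(1+\epsilon)\rho}\le1-\frac\epsilon2 .
$$
Thus $\beta(Y)\ge e^{-(1+\epsilon)\rho}$ with probability at least $\epsilon/2-o(1)$.

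Draw $\lceil e^{(1+\epsilon)\rho}\rceil$ independent copies of $U$. One of them follows $Y$ with probability at least $(1-e^{-1})(\epsilon/2-o(1))\ge\epsilon/4$. Fix a realization of the copies for which this bound holds.

Put $d=(1+2\epsilon)L/2$. If $u$ follows $y$, the midpoint of the range of $S(y)-f_u$ lies in $[-d,d]$, because this path starts at zero. Round the midpoint to a multiple of $\epsilon d$. There are at most $3/\epsilon$ possible results.

Adding these constants to the selected paths $f_u$ gives a set $\mathcal C$ with
$$\log|\mathcal C|\le\rho':=(1+2\epsilon)\rho,$$
again because $c$ is large. The path $S(Y)$ is within $(1+\epsilon)d$ of $\mathcal C$ with probability at least $\epsilon/4$.

Interpolate linearly, and divide time by $n$ and space by $\sqrt{Vn}$. By Donsker's theorem and the total variation hypothesis, the rescaled $S(Y)$ converges weakly to $B$. Couple the two so that their distance tends to zero in probability. For large $L$, the path $B$ is then within
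$$
\frac{(1+2\epsilon)^2}{2\sqrt{Vc}}=\frac a{\sqrt{\rho'}},\qquad\text{where } a^2=\frac{(1+2\epsilon)^5\lambda}4<\kappa^2,
$$
of the rescaled $\mathcal C$ with probability at least $\epsilon/5$. Neither $a$ nor $\epsilon$ depends on $c$. For large $c$, this contradicts Lemma 2. ∎

**Proof of Lemma 4.** Note that $\rho=\Theta(\sqrt L)$. Apply Lemma 2 with $a=\kappa(1-3\epsilon)/(1-4\epsilon)$ and rescale. We obtain a set $\mathcal C_0$ of at most $e^\rho$ paths such that a Brownian motion on $[0,n]$ with variance $V$ per unit time is within $(1-3\epsilon)L/2$ of $\mathcal C_0$ with probability $1-o(1)$.

A mean-zero random walk with bounded i.i.d. steps can be coupled to a Brownian motion of the same variance so that their distance up to time $n$ is $O(\log n)$ with probability $1-o(1)$ (Komlós, Major and Tusnády, 1976). Hence the set
$$
G=\{y\in[K]^n:\ S(y)\text{ is within }(1-2\epsilon)L/2\text{ of }\mathcal C_0\}
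$$
has $\phi^n(G)\ge1/2$.

We reduce the failure probability by the blowing-up method of Ahlswede, Gács and Körner (1976). Apply the bounded differences inequality to the Hamming distance from $G$. Outside a set of probability $e^{-\Omega(\log^2n)}=L^{-\omega(1)}$, every $y$ differs from some $y'\in G$ in at most $\sqrt n\log n$ positions. The difference $\chi=S(y)-S(y')$ then has steps of size at most $2b$ and total variation at most $2b\sqrt n\log n$.

Put $d=\epsilon L/2$. Define a step function $\sigma$ that starts at zero and moves by $d$ towards $\chi$ whenever their distance reaches $d$. Then $\|\chi-\sigma\|_\infty\le d$, and $\chi$ travels at least $d-2b$ between moves. So $\sigma$ makes at most $M=O(L^{1/4}\log L)$ moves. There are at most $(2n+1)^M=e^{o(\rho)}$ such step functions.

Add each of them to each member of $\mathcal C_0$. The resulting set $\mathcal C$ has size at most $e^{(1+o(1))\rho}$, and $S$ is within $(1-\epsilon)L/2$ of it with probability $1-L^{-\omega(1)}$. This remains true when all paths are restricted to $\{0,\dots,n'\}$.

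Group the covered sequences in $[K]^{n'}$ by their type and by the first member of $\mathcal C$ that covers them. There are at most $M'=(n+1)^K|\mathcal C|$ groups. Discard those of probability less than $e^{-L^{1/4}}/M'$, which removes mass at most $e^{-L^{1/4}}$. Each remaining group has probability at least $e^{-(1+o(1))\rho}\ge\exp(-L^{2/3})$ and satisfies the other two conditions of Definition 3. ∎

## B Proofs of Properties of the Decoder

**Proof of Lemma 7.** Put $\psi=\phi^m(\cdot\mid A)$ and $g=L^{3/4}$. Write $\psi(y^t)$ for the probability of the prefix $y^t$, and define
$$
\iota_t(y)=\log\frac{\psi(y^t)}{p^t(y^t)},\qquad \iota_0=0.
$$
On $A$ we have $\iota_m=Z(A)-\log\phi^m(A)$.

*Typical sequences.* Write $\phi(A_i)$ for the probability of $A_i$ under the product measure on its block. If $y\in A$ and position $t$ lies in block $j$, then
$$
\iota_t(y)=Z_t(y)+\sum_{i<j}\log\frac1{\phi(A_i)}+\xi_t(y).
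$$
Here $\xi_t$ is the log-likelihood ratio of $\psi$ to $\phi^m$ on the tokens of block $j$ up to position $t$. In particular, $\xi_t\le-\log\phi(A_j)\le L^{2/3}$.

Since $\mathbb E_\psi e^{-\xi_t}\le1$, and $\mathbb E_\psi e^{\iota_s-\iota_t}\le1$ for $s<t$, the set
$$
G=\{y\in A:\ \xi_t\ge-L^{2/3}\text{ and }\iota_s-\iota_t\le g\text{ for all }0\le s<t\le m\}
$$
satisfies $\psi(G^c)\le me^{-L^{2/3}}+m^2e^{-g}$. For $y,y'\in G$ and large $L$, the definition of a cell gives
$$
\iota_t(y)-\iota_{t-1}(y)\le b+3L^{2/3}\le g,\qquad
|\iota_t(y)-\iota_t(y')|\le(1-\epsilon)L+g .
$$
Let $a_t=\max\{\iota_s(y):y\in G,\ s\le t\}$. It follows that, for $y\in G$,
$$
0\le a_t-a_{t-1}\le g,\qquad 0\le a_t-\iota_t(y)\le(1-\epsilon)L+2g,\qquad a_m\le\iota_m(y)+g.\tag{5}
$$

*The shape.* Put $N_0=1$. For $t\ge1$, let $N_t$ be the least power of two that is at least $e^{a_t+g}$. Give each vertex of depth $t-1$ exactly $N_t/N_{t-1}$ children. By (5), this is an integer between $1$ and $2e^{2g}$. The number of leaves is
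$$
N_m\le\frac{2e^{2g}e^{Z(A)}}{\phi^m(A)}\le\frac{We^{Z(A)}}{\phi^m(A)}.
$$

*The search.* Give a vertex $v$ of depth $t$ the weight
$$
w(v)=\frac{\psi(y_v)}{N_t\,p^t(y_v)}.
$$
The root has weight one. Given $y_v$, the descendants of $v$ at any fixed depth have expected total weight $w(v)$. By (5), every nonroot vertex that spells a prefix of a member of $G$ satisfies
$$
w_{\min}:=\tfrac12e^{-(1-\epsilon)L-3g}\le w(v)\le e^{-g}.\tag{6}
$$

The decoder reveals all children of every revealed vertex of weight at least $w_{\min}$. It returns a revealed leaf with probability proportional to its weight. If no revealed leaf has positive weight, it reveals an arbitrary path and returns that.

*The cost.* Each level has expected total weight one. On average, therefore, at most $1/w_{\min}$ of its vertices are expanded. The expected number of revealed tokens is at most
$$
m+\frac{2me^{2g}}{w_{\min}}=m+4me^{(1-\epsilon)L+5g}\le mW .
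$$

*The output law.* We combine the spine decomposition of a branching random walk (Lyons, 1997) with the usual Jensen bound for weighted selection (see Mayrink Verdun et al., 2025, Lemma 1). Let $\Sigma$ be the total weight of all leaves, revealed or not.

Fix $y\in G$ and a leaf $v$ with path $v_0,\dots,v_m$, and condition on $y_v=y$. By (6), $v$ is revealed. Given the whole pool, it is returned with probability at least $w(v)/\Sigma$.

For $t<m$, the leaves whose last common ancestor with $v$ is $v_t$ have conditional expected total weight at most $w(v_t)$. Hence
$$
\mathbb E[\Sigma\mid y_v=y]\le\sum_{t=0}^mw(v_t)\le1+me^{-g}.
$$
Applying Jensen's inequality to $1/\Sigma$ and summing over the $N_m$ leaves gives
$$
\pi(y)\ge N_m\,p^m(y)\cdot\frac{\psi(y)}{N_m\,p^m(y)}\cdot\frac1{1+me^{-g}}=\frac{\psi(y)}{1+me^{-g}} .
$$
The total variation distance between $\pi$ and $\psi$ is thus at most $\psi(G^c)+me^{-g}$. Since $m\le L^5$, this is at most $e^{-\sqrt L}$ for large $L$. ∎
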